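# Trapped fermions with number variance of order $\sqrt N$: a third and last family of pair-product wave functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N\ge3$ spinless fermions in one dimension and wave functions built from one-body and pair factors. The pair factor is $|x-y|^{\beta/2}$ times a smooth positive symmetric function, and need not be translation invariant. We find all such pair factors for which the wave function solves a Schrödinger equation with two-body interactions only. For this class, this answers a question left open by Smith, Le Doussal, Majumdar and Schehr. There are exactly three families, of which the third appears to be new. Its simplest member is the Wishart–Laguerre fermion model with an added attraction proportional to $1/(x^2+y^2)$, of a specific strength. For fixed $\beta\ge1$ and wall parameter $\gamma\ge0$, we prove that the product is the ground state of this model, and that the gas spreads over order $\sqrt N$ decades of distance to the wall. The number of fermions below a point that divides the gas in fixed proportions has a variance of order $\sqrt N$, with an explicit amplitude. The rescaled counts converge to a Brownian bridge in finite-dimensional distributions. The logarithmic variance law therefore does not extend to all pair-product ground states.

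## 1 Introduction

### 1.1 Overview

For a few Hamiltonians of Calogero–Sutherland type, the positions of the fermions in the ground state are distributed as the eigenvalues of a $\beta$-ensemble of random matrices. Smith, Le Doussal, Majumdar and Schehr [1] used this to study the number $\mathcal N$ of fermions in an interval. They predicted that each endpoint in the bulk contributes $(\beta\pi^2)^{-1}\log N$ to the variance of $\mathcal N$, and they gave formulae for the constant term and the higher cumulants. On the circle, these formulae have since been proved for every $\beta$ by Chhaibi, Méliot, Najnudel and Nikeghbali [2, Corollary 11.9].

The reach of this approach depends on which two-body Hamiltonians have a ground state of pair-product form. For pair factors depending on $x-y$, the answer is due to Calogero and Sutherland [3,4]. Extensions to external potentials were found in [5,6], to distinguishable particles in [7], and to elliptic models with image charges in [8]. Ref. [1] collects many examples. It also writes down the nonlocal partial differential equation that a general pair factor must obey, and leaves it unsolved [1, Appendix A.3].

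Two questions thus remain. Is the list of models complete? Does the logarithmic law hold for every model of this kind? We show that the answer to both is no, and that exactly one family is missing from the list.

### 1.2 Models and mappings

In the notation of [1], the Hamiltonians and wave functions are

$$
\mathcal H_N=\sum_i\Big[\frac{p_i^2}{2}+V(x_i)\Big]+\sum_{i<j}W(x_i,x_j),\tag{1}
$$

$$
\Psi_0=\exp\Big[-\frac12\sum_i v(x_i)-\frac12\sum_{i<j}w(x_i,x_j)\Big],\qquad x_1<\dots<x_N ,\tag{2}
$$

with $\Psi_0$ extended by antisymmetry. The particles lie in an open interval $I$, the function $v$ is smooth, and for some constant $\beta>0$

$$
w(x,y)+\beta\log|x-y|\quad\text{is real, symmetric and } C^\infty\text{ on } I^2 .\tag{3}
$$

The quantity $\Delta\Psi_0/(2\Psi_0)$ consists of one- and two-body terms and of $\frac14\sum_{i<j<k}t_3(x_i,x_j,x_k)$, where

$$
t_3(x,y,z)=\sum_{\rm cyc}\partial_xw(x,y)\,\partial_xw(x,z)\tag{4}
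$$

and the sum is over cyclic permutations of $x,y,z$. Set $K=-\beta^{-1}\partial_x\partial_yw$. The open equation of [1] is $\partial_x\partial_y\partial_zt_3=0$, that is,

$$
\sum_{\rm cyc}\partial_x\big[K(x,y)K(x,z)\big]=0 .\tag{5}
$$

Our main example lives on the half-line $x>0$:

$$
\begin{aligned}
V(x)&=\frac{x^2}{2}+\frac{\gamma^2-\frac14}{2x^2},\\
W(x,y)&=\frac{\beta(\beta-2)}{4}\Big[\frac1{(x-y)^2}+\frac1{(x+y)^2}\Big]-\frac{\beta(\beta+4\gamma+2)}{2(x^2+y^2)} .
\end{aligned}\tag{6}
$$

Without its last term, this is the Wishart–Laguerre model of [1, Table 1]. The added term is independent of $N$, has the same degree of homogeneity as the rest of $W$, and is smooth at $x=y$. The associated wave function is given by

$$
|\Psi_0|^2\propto\prod_i x_i^{2\gamma+1}e^{-x_i^2}\prod_{i<j}\bigg|\frac{x_i^2-x_j^2}{x_i^2+x_j^2}\bigg|^{\beta}.\tag{7}
$$

For $\beta=2$, the map $\lambda=x^2$ turns (7) into the eigenvalue law of an $O(2)$ matrix model [9].

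This example belongs to family C of Table 1, with $g_2=x_0=0$. All the pair factors listed in [1] belong to families A and B.

| Family | Pair factor $\Phi(x,y)$ | Map $\lambda(x)$ | Rational case |
|---|---|---|---|
| A | $\sigma(x-y;g_2,g_3)\,e^{c(x-y)^2}$ | – | $x-y$ |
| B | $\lambda(x)-\lambda(y)$ | $\wp(x-x_0;g_2,g_3)$ | $x^2-y^2$ |
| C | $\dfrac{\lambda(x)-\lambda(y)}{\lambda(x)+\lambda(y)}$ | $\wp(x-x_0;g_2,0)$ | $\dfrac{x^2-y^2}{x^2+y^2}$ |

*Table 1. Here $\sigma$ and $\wp$ are the Weierstrass functions, including their trigonometric and rational degenerations. The parameters $g_2,g_3,c,x_0$ are complex. The last column is given up to one-body factors.*

### 1.3 Outline and main results

In Section 2 we find the ground state of the model (6). We define $\mathcal H_N$ as the Friedrichs extension from $C_c^\infty(\Omega)$, where $\Omega=\{0<x_1<\dots<x_N\}$.

**Theorem 1.** *For $\beta\ge1$, $\gamma\ge0$ and every $N$, the model (6) is bounded below. Its unique ground state is (7), with energy $E_0=(\gamma+1)N$.*

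In Section 3 we compute its number variance. Set

$$
L=\pi\sqrt{\frac{\beta N}{\gamma+1}},\qquad \mathcal N(s)=\#\{i:\ x_i^2\le e^{-(1-s)L}\},\qquad 0<s<1 .\tag{8}
$$

**Theorem 2.** *Fix $\beta>0$, $\gamma>-1$ and $s,t\in(0,1)$. Under the law (7), as $N\to\infty$,*

$$
\langle\mathcal N(s)\rangle=s^2N+O(\sqrt N\log N),\tag{9}
$$

$$
{\rm Cov}\big(\mathcal N(s),\mathcal N(t)\big)=\frac2\pi\sqrt{\frac{N}{\beta(\gamma+1)}}\;\big(\min(s,t)-st\big)+O(N^{1/4}\log N).\tag{10}
$$

*The finite-dimensional distributions of $N^{-1/4}(\mathcal N(s)-\langle\mathcal N(s)\rangle)$ converge to those of the corresponding multiple of a Brownian bridge.*

By (9), the points in (8) sweep through the bulk of the gas, which lies exponentially close to the wall. The variance there is of order $\sqrt N$, whereas [1] predicts $(\beta\pi^2)^{-1}\log N$ when the last term of (6) is absent.

In Section 4 we solve Eq. (5).

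**Theorem 3.** *Assume (3) and $N\ge3$. The following are equivalent.*

1. *The function (2) solves $\mathcal H_N\Psi_0=E_0\Psi_0$ in the ordered sector, for some $V$, $W$ and $E_0$.*
2. *Eq. (5) holds.*
3. *$K=\partial_x\partial_y\log\Phi$ for some $\Phi$ in Table 1.*

The kernel $K$ determines $w$ up to one-body terms, which can be absorbed into $v$. We do not know of an earlier appearance of family C as a solution of (5), or of the Hamiltonian (6).

Several ideas in the proofs come from earlier work. A support of length $\sqrt N$ with a piecewise linear density is familiar from ABJM-type matrix models, where at $\beta=2$ it can be derived by the Fermi gas method [10,11]. Our Eq. (14) is a form of the $O(n)$ loop equation [9]. We extract moment bounds from it in the spirit of Bourgade, Mody and Pain [12], and obtain the Gaussian limit by Stein's method, as in [13]. Section 4 builds a curve from a space of Laurent series, as in the Krichever correspondence [14]. That a space with few products should come from a curve is the theme of [15].

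## 2 Ground state of the attractive model

Let $f(x,y)=\log\big(|x^2-y^2|/(x^2+y^2)\big)$, so that $w=-\beta f$ and $f_x=4xy^2/(x^4-y^4)$. The three-body term vanishes:

$$
t_3=16\beta^2x^2y^2z^2\sum_{\rm cyc}\frac1{(x^4-y^4)(x^4-z^4)}=0 .
$$

With $U=(x-y)^{-2}+(x+y)^{-2}$, direct differentiation gives

$$
\Delta f=-2U,\qquad |\nabla f|^2=2U-\frac4{x^2+y^2},\qquad xf_x+yf_y=0,\qquad \frac{f_x}{x}+\frac{f_y}{y}=-\frac4{x^2+y^2}.
$$

The two-body part of $\Delta\Psi_0/(2\Psi_0)$ is therefore

$$
\frac\beta4\Delta f+\frac{\beta^2}8|\nabla f|^2+\frac\beta2\Big(\gamma+\frac12\Big)\Big(\frac{f_x}{x}+\frac{f_y}{y}\Big)=W(x,y),
$$

and the one-body part is $V(x)-\gamma-1$. Hence $\mathcal H_N\Psi_0=E_0\Psi_0$ pointwise in $\Omega$. For $\chi\in C_c^\infty(\Omega)$, integration by parts gives

$$
\big(\chi\Psi_0,(\mathcal H_N-E_0)\chi\Psi_0\big)=\frac12\int_\Omega|\nabla\chi|^2\Psi_0^2\ \ge 0 .
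$$

This identity passes to the closure of the form. So $\mathcal H_N\ge E_0$, and only multiples of $\Psi_0$ can have energy $E_0$.

It remains to show that $\Psi_0$ lies in the form domain. Let $d$ be the distance to $\partial\Omega$. The ratio in (7) for the pair $(i,i+1)$ is at most $\min\{1,\,2(x_{i+1}-x_i)/x_{i+1}\}$. Since $\beta\ge1$ and $\gamma\ge0$, it follows that $\Psi_0^2\le C_N\,d\,e^{-|\vec x|^2/2}$.

Let $\chi_\epsilon$ be $0$ for $d<\epsilon^2$, be $1$ for $d>\epsilon$, and be linear in $\log d$ in between. Then $\int|\nabla\chi_\epsilon|^2\Psi_0^2=O(1/|\log\epsilon|)$. After a cutoff at large $|\vec x|$ and a mollification, $\chi_\epsilon\Psi_0$ converges to $\Psi_0$ in the form norm. This proves Theorem 1. ∎

## 3 Number variance

We write $\|\cdot\|_p$ for the $L^p$ norm under (7), and $O_2(\epsilon)$ for a random variable with $L^2$ norm $O(\epsilon)$. Constants $c,C$ may depend on $\beta,\gamma,s,t$, and $N$ is large.

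### 3.1 Loop equation

Set $\kappa=\gamma+1$ and $a_s=-(1-s)L$. The variables $u_j=\log x_j^2$ have a density proportional to

$$
\prod_je^{\kappa u_j-e^{u_j}}\prod_{i<j}\Big|\tanh\frac{u_i-u_j}2\Big|^\beta ,\tag{11}
$$

and $\mathcal N(s)$ counts the $u_j\le a_s$. For a smooth $\xi$ with $\xi$ and $\xi'$ bounded, let $D_\xi=\sum_j\xi(u_j)\partial_{u_j}$ and

$$
P[\xi]=\sum_j\big[\xi'(u_j)+(\kappa-e^{u_j})\xi(u_j)\big]+\beta\sum_{i<j}\frac{\xi(u_i)-\xi(u_j)}{\sinh(u_i-u_j)} .\tag{12}
$$

For smooth $F$ with $F$ and $\nabla F$ bounded, integration by parts gives

$$
\langle P[\xi]\,F\rangle=-\langle D_\xi F\rangle .\tag{13}
$$

For $0<{\rm Im}\,z\le\pi/2$ we choose

$$
\xi_z(u)=1+\coth(z-u)=\frac{e^{z-u}}{\sinh(z-u)} .
$$

Using $\coth A-\coth B=\sinh(B-A)/(\sinh A\sinh B)$, we obtain

$$
P[\xi_z]=\frac\beta2G^2+\Big(1-\frac\beta2\Big)G_2+\kappa M-e^zG,\tag{14}
$$

where

$$
G=\sum_j\frac1{\sinh(z-u_j)},\qquad G_2=\sum_j\frac1{\sinh^2(z-u_j)},\qquad M=\sum_j\xi_z(u_j).
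$$

On the line $z=b+i\pi/2$ we have $\xi_z(u)=1+\tanh(b-u)$, and $P_b:=P[\xi_z]$ is real. We introduce a smoothed counting function and its density,

$$
n(b)=\frac2\pi\sum_j\arctan e^{b-u_j},\qquad \rho(b)=n'(b)=\frac1\pi\sum_j{\rm sech}(b-u_j).
$$

Then $G=-i\pi\rho$, and (14) becomes

$$
\frac{\beta\pi^2}2\rho^2+\pi e^b\rho=2\kappa n+R-P_b .\tag{15}
$$

Here $R(b)=\sum_j\varphi(b-u_j)$, with

$$
\varphi(r)=\kappa\Big(1+\tanh r-\frac4\pi\arctan e^r\Big)+\Big(\frac\beta2-1\Big){\rm sech}^2r .
$$

Since $|\varphi|\le C\,{\rm sech}$, we have $|R|\le C\rho$.

On this line $|\xi_z|\le2$, and the derivatives of ${\rm sech}$, ${\rm sech}^2$ and $\tanh$ are bounded by $C\,{\rm sech}$. Using (15) and $n,\rho\le N$, we get

$$
|D_{\xi_z}P_b|\le C(\rho^2+\rho+e^b\rho)\le C(N+|P_b|).
$$

Eq. (13) with $F=P_b^3$ now gives $\langle P_b^4\rangle\le C\langle P_b^2(N+|P_b|)\rangle$. Consequently, uniformly in $b\in\mathbb R$,

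$$
\|P_b\|_4+\|\rho(b)\|_4+\|R(b)\|_4\le C\sqrt N .\tag{16}
$$

### 3.2 Mean density

Let $\bar n$ and $\bar\rho=\bar n'>0$ solve (15) without the terms $R$ and $P_b$, with $\bar n(+\infty)=N$. Equivalently,

$$
\bar n'=\frac{4\kappa\bar n}{B+\pi e^b},\qquad B:=\pi\sqrt{e^{2b}+4\beta\kappa\bar n}=\beta\pi^2\bar\rho+\pi e^b .\tag{17}
$$

In the variable $e^{-b}$ this is a regular initial value problem, with a unique positive solution. The function $B$ is increasing.

Eq. (17) implies

$$
0<(\sqrt{\bar n})'\le\min\Big(\frac{\sqrt N}{L},\,C\sqrt Ne^{-b}\Big),\qquad (\sqrt{\bar n})'=\frac{\sqrt N}{L}\Big(1+O\big(e^b/\sqrt{\bar n}\big)\Big).
$$

The first bound gives $\sqrt{\bar n(0)}=\sqrt N+O(\log N)$, and $\bar n\ge cN$ on $[a_s,\infty)$. The second then gives, for $a_s\le b\le0$,

$$
\sqrt{\bar n}=\sqrt N\Big(1+\frac bL\Big)+O(\log N),\qquad B=2\kappa(L+b)+O(\log N),\qquad \bar\rho=\frac{B}{\beta\pi^2}+O(1).\tag{18}
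$$

Also $B\ge c(\sqrt N+e^b)$ on $[a_s,\infty)$. Hence $\int_{a_s}^\infty db/B\le C$ and $\int_0^\infty db/B=O(N^{-1/2}\log N)$.

The difference $\delta=n-\bar n$ vanishes at $+\infty$ and satisfies

$$
\Big[B+\frac{\beta\pi^2}2\delta'\Big]\delta'=2\kappa\delta+R-P_b .\tag{19}
$$

The bracket equals $\frac{\beta\pi^2}{2}(\rho+\bar\rho)+\pi e^b$, so it is at least $B/2$. Regard it as a given coefficient and integrate from $+\infty$. Since $\kappa>0$, the integrating factor is at most one, and

$$
|\delta(b)|\le2\int_b^\infty\frac{|R(b')|+|P_{b'}|}{B(b')}\,db' .
$$

By (16) and (19),

$$
\|\delta(b)\|_4\le C\sqrt N,\qquad\|\delta'(b)\|_4\le C\qquad(b\ge a_s).\tag{20}
$$

In Appendix A we deduce from (14) and (20) that the smoothing is harmless:

$$
\mathcal N(s)=n(a_s)+O_2(\log N).\tag{21}
$$

Eqs. (18), (20) and (21) prove (9).

### 3.3 Covariance and Gaussian limit

We now move the term $\delta'^2$ to the right side of (19) and integrate again:

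$$
\delta(a_s)=\int_{a_s}^\infty\psi(b)\Big[P_b-R(b)+\frac{\beta\pi^2}2\delta'(b)^2\Big]db,\qquad \psi(b)=\frac1{B(b)}\exp\Big(-2\kappa\int_{a_s}^b\frac{db'}{B(b')}\Big).
$$

The weight $\psi$ decreases to zero, with $\psi(a_s)\le C/\sqrt N$ and $\int\psi\le1/(2\kappa)$. By (20), the term containing $\delta'^2$ is $O_2(1)$.

For the term containing $R$, write $\varphi=c_1\,{\rm sech}+\varphi_1'$, where $c_1=\pi^{-1}\int\varphi$ and $|\varphi_1|\le C\,{\rm sech}$. Then $R=\pi c_1(\bar\rho+\delta')+R_1'$ with $|R_1|\le C\rho$. The contribution of $\bar\rho$ is deterministic, and that of $\delta'$ is $O_2(1)$. After an integration by parts, the contribution of $R_1'$ has norm at most $2\psi(a_s)\sup_b\|R_1(b)\|_2\le C$.

Since $P[\xi]$ is linear in $\xi$ and has mean zero, we arrive at

$$
n(a_s)-\langle n(a_s)\rangle=P[\Xi_s]+O_2(1),\qquad \Xi_s(u)=\int_{a_s}^\infty\psi(b)\big(1+\tanh(b-u)\big)\,db .\tag{22}
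$$

The bound $\psi\le C/\sqrt N$ gives $|\Xi_s'|\le C/\sqrt N$ and $\Xi_s(u)=2\int_{\max(u,a_s)}^\infty\psi+O(N^{-1/2})$. The function $\psi$ is an exact derivative, and (18) yields

$$
\Xi_s(a_t)=\frac1\kappa\big(\min(1,s/t)-s\big)+O(N^{-1/2}\log N).
$$

Next consider

$$
-D_{\Xi_s}n(a_t)=\frac1\pi\sum_j\Xi_s(u_j)\,{\rm sech}(a_t-u_j).
$$

Replacing $\Xi_s(u_j)$ by $\Xi_s(a_t)$ costs at most $CN^{-1/2}\sum_j|u_j-a_t|\,{\rm sech}(a_t-u_j)$. This is $O_2(1)$ by (16), because $[b,b+1]$ contains at most $C\rho(b)$ particles. Using (18) and (20) for $\rho(a_t)$, we find

$$
-D_{\Xi_s}n(a_t)=\frac{2L}{\beta\pi^2}\big(\min(s,t)-st\big)+O_2(\log N).\tag{23}
$$

By (13) and (22),

$$
{\rm Cov}\big(n(a_s),n(a_t)\big)=-\langle D_{\Xi_s}n(a_t)\rangle+O\big(\sqrt{{\rm Var}\,n(a_t)}\big).
$$

The case $s=t$ shows that the variance is $O(\sqrt N)$, so the last error is $O(N^{1/4})$. Together with (21) and (23), this proves (10).

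Finally, let $X$ be a fixed real linear combination of finitely many variables $N^{-1/4}(n(a_s)-\langle n(a_s)\rangle)$, and let $\sigma_X^2$ be its limiting variance. Apply (22), then (13) with $F=e^{i\theta X}$, then (23). This gives

$$
\partial_\theta\langle e^{i\theta X}\rangle=-\theta\sigma_X^2\langle e^{i\theta X}\rangle+o(1),
$$

uniformly for bounded $\theta$. Hence $\langle e^{i\theta X}\rangle\to e^{-\theta^2\sigma_X^2/2}$. With (21), this completes the proof of Theorem 2. ∎

## 4 More general models

### 4.1 The condition for two-body interactions

We now prove Theorem 3. Under statement 1, $\sum_{i<j<k}t_3$ is a sum of functions of at most two coordinates. Its mixed derivative in $x_1,x_2,x_3$ then vanishes, which is (5).

Conversely, $t_3$ is smooth on $I^3$: the products of two poles cancel, and the remaining poles combine into difference quotients. A smooth symmetric function on $I^3$ with vanishing mixed third derivative is a sum of two-body terms. So statements 1 and 2 are equivalent.

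To see that statement 3 implies (5), we compute $t_3$ for $w=-\beta\log\Phi$. For family A, use the classical identity $(\sum\zeta(r_i))^2=\sum\wp(r_i)$, where $\zeta=\sigma'/\sigma$ and $(r_1,r_2,r_3)=(x-y,y-z,z-x)$. As in [3,4], it gives

$$
t_3=\frac{\beta^2}2\sum_i\big[(\zeta(r_i)+2cr_i)^2-\wp(r_i)\big].
$$

For the other two families, let $\lambda_1,\lambda_2,\lambda_3$ be the values of $\lambda$ at $x,y,z$. From $\lambda'^2=4\lambda^3-g_2\lambda-g_3$ we get

$$
\text{B:}\quad t_3=\beta^2\sum_{\rm cyc}\frac{4\lambda_1^3-g_2\lambda_1-g_3}{(\lambda_1-\lambda_2)(\lambda_1-\lambda_3)}=4\beta^2(\lambda_1+\lambda_2+\lambda_3),
$$

$$
\text{C:}\quad t_3=4\beta^2\lambda_1\lambda_2\lambda_3\sum_{\rm cyc}\frac{4\lambda_1^2-g_2}{(\lambda_1^2-\lambda_2^2)(\lambda_1^2-\lambda_3^2)}=0 .
$$

In all three cases (5) holds. The rest of this section shows that there is no other solution.

### 4.2 A space of Laurent series

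Write $K=(x-y)^{-2}+S(x,y)$, where $S$ is smooth and symmetric. For smooth $f$, the expression

$$
f[y,y,z,z]:=\partial_y\frac{f(y)}{(y-z)^2}+\partial_z\frac{f(z)}{(y-z)^2}\tag{24}
$$

is the third divided difference of $f$. It is smooth, equals $f'''(y)/6$ at $y=z$, and equals $\sum_{p+q=n-3}(p+1)(q+1)y^pz^q$ for $f(y)=y^n$. Since $(x-y)^{-2}$ solves (5), that equation becomes

$$
\mathcal LS+\sum_{\rm cyc}\partial_x[S(x,y)S(x,z)]=0,\qquad \mathcal LS:=\sum_{\rm cyc}S(x,\cdot)[y,y,z,z].\tag{25}
$$

Place the origin at any point of $I$. In Sections 4.2–4.5 we replace $S$ by its formal Taylor series $\sum S_{mn}x^my^n$, which also solves (25). Expanding in $y$, we have

$$
K=\sum_{n\ge0}k_n(x)y^n,\qquad k_n(x)=(n+1)x^{-n-2}+\sum_{m\ge0}S_{mn}x^m .
$$

Let $\mathcal V\subset\mathbb C((x))$ be the span of the $k_n$, and let $\mathcal F=\{F\in\mathbb C((x)):F'\in\mathcal V\}$.

**Lemma 1.** *(a) If $f,g\in\mathcal V$, then $fg\in\mathcal F$. (b) If ${\rm Res}_{x=0}(Ff\,dx)=0$ for all $f\in\mathcal V$, then $F\in\mathcal F$.*

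*Proof.* (a) Eq. (5) reads

$$
\sum_{p,q}(k_pk_q)'\,y^pz^q=-\sum_nk_n(x)\,\big\{\partial_y[y^nK(y,z)]+\partial_z[z^nK(y,z)]\big\}.
$$

By (24), the braces contain a power series in $y,z$ with no term of degree below $n-3$. So each $(k_pk_q)'$ is a finite combination of the $k_n$.

(b) Write $F=\sum F_jx^j$. The hypothesis says that $(n+1)F_{n+1}+\sum_mF_{-m-1}S_{mn}=0$ for all $n\ge0$. Since $S_{mn}=S_{nm}$, this gives $F'=-\sum_{m\ge0}F_{-m-1}k_m$. ∎

The nonzero elements of $\mathcal V$ have pole orders $2,3,\dots$, and those of $\mathcal F$ have pole orders $0,1,2,\dots$. A subspace of either space therefore has finite codimension exactly when it contains elements of every sufficiently large pole order. We fix $h=k_0$. By Lemma 1(a), $h\mathcal V$ is a subspace of $\mathcal F$ of finite codimension.

### 4.3 The curve

For $r\in\mathbb C((x))$ put $\mathcal V_r=\{f\in\mathcal V:rf\in\mathcal V\}$. Let $\mathcal M$ be the set of $r$ for which $\mathcal V_r$ has finite codimension in $\mathcal V$.

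The set $\mathcal M$ is a $\mathbb C$-algebra. It is a field, because for nonzero $r\in\mathcal M$ the space $\mathcal V_{1/r}=r\mathcal V_r$ contains all large pole orders. It contains $f/h$ for every $f\in\mathcal V$, because $\mathcal V_{f/h}$ is the kernel of the map $g\mapsto fg$ into the finite-dimensional space $\mathcal F/h\mathcal V$.

Let $t\in\mathcal M$ have a pole, for example $t=k_1/k_0$. Every $f\in\mathcal V$ of large pole order equals $tf_1+f_2$, with $f_1,f_2\in\mathcal V$ of smaller pole order. By induction,

$$
\mathcal V\subset\mathbb C[t]\,\mathcal V^0\quad\text{for some finite-dimensional }\mathcal V^0\subset\mathcal V .\tag{26}
$$

Suppose that $r_1,\dots,r_k\in\mathcal M$ are linearly independent over $\mathbb C(t)$, and choose a nonzero $f\in\bigcap_i\mathcal V_{r_i}$. The elements $r_if$ of $\mathcal V$ are also independent, so $k\le\dim\mathcal V^0$.

Thus $\mathcal M$ is a finite extension of $\mathbb C(t)$, and hence the field of meromorphic functions on a compact Riemann surface $\Sigma$. The order at $x=0$ defines a point $O\in\Sigma$. The function $k_0/k_1$ is a local coordinate at $O$, and $x$ is a formal one.

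Apply (26) with a nonconstant $t$ whose only pole is $O$. It shows that for $Q\ne O$ the integer

$$
m_Q=\min_{f\in\mathcal V}{\rm ord}_Q(f/h)
$$

is finite, and is zero for all but finitely many $Q$.

Let $\mathcal A$ be the space of meromorphic differentials $\alpha$ on $\Sigma$ with ${\rm ord}_Q\,\alpha\ge-m_Q$ for all $Q\ne O$. The pole at $O$ is unrestricted. By the Riemann–Roch theorem, $\mathcal A$ is therefore infinite-dimensional, and the bound $-m_Q$ is attained at any given $Q$. Put

$$
F_\alpha=\frac{\alpha}{h\,dx}\in\mathbb C((x)),\qquad\alpha\in\mathcal A .
$$

For $f\in\mathcal V$, the differential $F_\alpha f\,dx=(f/h)\alpha$ has no pole outside $O$, so its residue at $O$ vanishes. By Lemma 1(b), $F_\alpha\in\mathcal F$.

**Lemma 2.** *The differential $\vartheta=dx/h$ is meromorphic on $\Sigma$, and $h^4\in\mathcal M$.*

*Proof.* By Lemma 1(a), $h'=(h^2)'/(2h)$ lies in $\mathcal M$. For $r=k_1/h$, so does $hr'=(k_1h)'/h-2rh'$. Hence $\vartheta=dr/(hr')$ is meromorphic.

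The $F_\alpha$ form an infinite-dimensional subspace of $\mathcal F$, which must meet $h\mathcal V$ nontrivially. If $F_\alpha=hf\ne0$, then $\alpha=h^4(f/h)\vartheta$. So $h^4\in\mathcal M$. ∎

It follows that $(dx)^4=h^4\vartheta^4$ is a meromorphic quartic differential on $\Sigma$, and that $x$ is a holomorphic coordinate near $O$.

### 4.4 The eight geometries

The differential $dx$, the elements of $\mathcal V$ and the $F_\alpha$ all have meromorphic fourth powers. They can thus be continued along any path to a neighbourhood of $Q\ne O$, where they have well-defined orders in $\frac14\mathbb Z$. Set

$$
a_Q=1+{\rm ord}_Q\,dx,\qquad e_Q=\min_{f\in\mathcal V}{\rm ord}_Qf=m_Q+{\rm ord}_Qh ,
$$

and $a_O=1$. Since $\vartheta$ is meromorphic, $e_Q-a_Q$ is an integer.

If $F$ has order $j\neq0$ at $Q$, then $dF/dx$ has order $j-a_Q$. So if $F\in\mathcal F$, either $j=0$ or $j\ge a_Q+e_Q$. We use this twice.

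- Take $F=f^2$, with $f\in\mathcal V$ of order $e_Q$. Then $j=2e_Q$.
- Take $F=F_\alpha$, with $\alpha$ of order $-m_Q$. Then $j=1-a_Q-e_Q$.

The two choices give, respectively,

$$
\big(e_Q=0\ \text{ or }\ e_Q\ge a_Q\big)\qquad\text{and}\qquad a_Q+e_Q\le1 .\tag{27}
$$

If $e_Q=0$, then $a_Q$ is an integer at most $1$. Otherwise $2a_Q\le1$. In either case $a_Q=1$ or $a_Q\le\frac12$.

The degree of a quartic differential gives

$$
\sum_Q4(1-a_Q)=8-8\,{\rm genus}(\Sigma),
$$

and every nonzero term on the left is an integer at least $2$. Either $\Sigma$ is a torus on which $dx$ has no zero or pole, or $\Sigma$ is a sphere and the terms form one of the seven partitions of $8$ into parts at least $2$.

On the sphere, choose a global coordinate $\mu$ that puts one point with $a_Q\neq1$ at infinity and the others at $\mu_Q$. Then

$$
\Big(\frac{d\mu}{dx}\Big)^4={\rm const}\prod_Q(\mu-\mu_Q)^{4(1-a_Q)} .
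$$

Table 2 lists the solutions, up to an affine change of $\mu$, in terms of $X=x-x_0$.

| Values $a_Q\neq1$ | $\mu$ | $m$ | Rank of $\Lambda$ |
|---|---|---|---|
| $-1$ | $X$ | 1 | 0 |
| $0,0$ | $e^{pX}$ | 1 | 1 |
| none | (torus) | 1 | 2 |
| $\frac12,-\frac12$ | $X^2$ | 2 | 0 |
| $\frac12,\frac12,0$ | $\cosh pX$ | 2 | 1 |
| $\frac12,\frac12,\frac12,\frac12$ | $\wp(X;g_2,g_3)$ | 2 | 2 |
| $\frac14,-\frac14$ | $X^4$ | 4 | 0 |
| $\frac14,\frac14,\frac12$ | $\wp(X;g_2,0)^2$ | 4 | 2 |

*Table 2. The possible curves. The discrete group $\Lambda\subset\mathbb C$ is the group of periods, and $m$ is the order of the rotation symmetry.*

In every case, $\{Q:a_Q>0\}$ is the quotient of the $X$-plane by the group

$$
\Gamma=\{X\mapsto\omega X+\ell:\ \omega^m=1,\ \ell\in\Lambda\}.
$$

The origin $x=0$ has trivial stabilizer, since $a_O=1$.

### 4.5 Recovering the pair factor

For nonzero $f\in\mathcal V$, the differential $dx/f$ is meromorphic on $\Sigma$. So $f$ is meromorphic in the $X$-plane, and $f(\omega X+\ell)=\omega f(X)$. Eq. (27) controls its poles and its growth.

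- Where $a_Q>0$ we have $e_Q\ge0$. So $f$ has poles only on the $\Gamma$-orbit of $x=0$.
- Where $a_Q\le0$ we have $e_Q\ge a_Q$. So $f$ is bounded at the two ends of the cylinder if $\Lambda$ has rank one, and $f=O(|X|)$ at infinity if $\Lambda=0$.

Let $Y=y-x_0$, let $\wp$ have period group $\Lambda$, and define

$$
K_\Gamma(x,y)=\sum_{\omega^m=1}\omega^{-1}\wp(\omega X-Y).\tag{28}
$$

This kernel is symmetric, because $\wp(\omega X)=\omega^{-2}\wp(X)$ and $\omega^4=1$. Its coefficient of $y^n$ has the transformation law and the two properties above. It also has the same principal part as $k_n$ at $x=0$.

The difference of the two coefficients is therefore entire. By Liouville's theorem it is constant if $\Lambda\ne0$, and affine if $\Lambda=0$. By symmetry, $K-K_\Gamma$ is constant in the first case, and equals $c_0+c_1(X+Y)+c_2XY$ in the second.

When $\Lambda=0$, the kernel $K_\Gamma$ is homogeneous of degree $-2$. The top-degree part of $K-K_\Gamma$ must then solve (5) by itself. With $Z=z-x_0$, the left side of (5) is $6XYZ$ for the kernel $XY$, and $4(X+Y+Z)$ for the kernel $X+Y$. Hence $c_2=c_1=0$.

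So $K=K_\Gamma+c_0$ in all cases, and the transformation law forces $c_0=0$ if $m>1$. Now recall that

$$
(\log\sigma)''=-\wp,\qquad \wp(X)-\wp(Y)=-\frac{\sigma(X-Y)\sigma(X+Y)}{\sigma(X)^2\sigma(Y)^2},
$$

and that $\wp(iX)=-\wp(X)$ when $g_3=0$. These identities show that $m=1,2,4$ give the families A, B, C respectively. Family C is distinct from the other two, since only its kernel has poles on $Y=\pm iX$.

This identifies the Taylor series of $S$. Appendix B shows that $K$ then equals the corresponding kernel throughout $I^2$, which completes the proof of Theorem 3. ∎

## 5 Discussion and conclusion

Under assumption (3), the list of pair factors in [1] can be enlarged by exactly one family. The three families correspond to a particle having no image, one mirror image, or three images under quarter turns of the complex plane, in addition to its periodic copies.

The new family also changes the counting statistics. In the variables of (11), the images screen the logarithmic repulsion beyond distances of order one, while the gas has length $L\propto\sqrt N$. Accordingly, (10) is the covariance of a gas with finite compressibility $2/(\beta\pi^2)$ and fixed total particle number. A pair-product ground state, a harmonic trap and a Calogero–Sutherland singularity at contact are thus not sufficient for a logarithmic variance. This does not contradict the conjectures of [1] for the models listed there.

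Theorem 3 concerns the Schrödinger equation in the open ordered sector. Normalizability and boundary conditions must be checked for each model, and in family C we have done so only for (6). We have not treated pair factors with other singularities at contact. We have also not determined the higher cumulants of the model (6), or whether it is integrable.

## Appendix A. Removing the smoothing

We prove (21). Let $z=a_s+i\eta$ with $0<\eta\le\pi/2$. Put $r_j=a_s-u_j$ and

$$
d_j=|\sinh(r_j+i\eta)|=(\sinh^2r_j+\sin^2\eta)^{1/2}.
$$

Then $\sin\eta\cosh r_j\le d_j\le\cosh r_j$, and

$$
{\rm Re}\,G=\sum_j\frac{\sinh r_j\cos\eta}{d_j^2},\qquad -{\rm Im}\,G=\sum_j\frac{\cosh r_j\sin\eta}{d_j^2}.
$$

The $j$-th term of ${\rm Re}\,G$ has primitive $\arctan(\sin\eta/\sinh r_j)$ in $\eta$. It follows that, almost surely,

$$
\mathcal N(s)-n(a_s)=\frac1\pi\int_0^{\pi/2}{\rm Re}\,G(a_s+i\eta)\,d\eta .\tag{29}
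$$

**A local law.** The formula for ${\rm Im}\,G$ gives $\sum_j\cosh r_j/d_j^2\le C|G|/\eta$. We also have $|\xi_z|\le C/\eta$ and $|\xi_z(u_j)-2\cdot\mathbf 1_{r_j>0}|\le1/d_j$. Hence

$$
|G_2|+|M-2n(a_s)|+\sum_j\big(|\partial_{u_j}G|+|\partial_{u_j}M|\big)\le\frac{C|G|}\eta,\qquad \sum_j|\partial_{u_j}G_2|\le\frac{C|G|}{\eta^2}.
$$

Apply (13) with $\xi=\overline{\xi_z}$ and $F=P[\xi_z]$. Since $|e^z|\le1$, this gives

$$
\|P[\xi_z]\|_2\le C\big(\eta^{-1}\|G\|_2+\eta^{-2}\big).
$$

Let $G_0=-i\sqrt{4\kappa\bar n(a_s)/\beta}$, whose modulus is of order $\sqrt N$. By (14),

$$
\frac\beta2(G-G_0)(G+G_0)=P[\xi_z]-2\kappa\delta(a_s)+O(|G|/\eta).
$$

Since ${\rm Im}\,G<0$, we have $|G+G_0|\ge\max(|G|,|G_0|)$. Dividing, and using (20), we get

$$
\|G-G_0\|_2\le\frac C\eta+\frac{C}{\eta\sqrt N}\Big(\|G-G_0\|_2+\frac1\eta\Big).
$$

Set $\eta_0=C_0/\sqrt N$ with $C_0$ large. For $\eta\ge\eta_0$ we conclude that $\|G-G_0\|_2\le C/\eta$, and in particular $\|G\|_2\le C\sqrt N$.

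**The integral.** As ${\rm Re}\,G_0=0$, the range $\eta\ge\eta_0$ contributes $O_2(\log N)$ to (29). In the range $\eta<\eta_0$, particle $j$ contributes at most

$$
\Big|\arctan\frac{\sin\eta_0}{\sinh r_j}\Big|\le\frac{C\eta_0}{|\sinh r_j|+\eta_0}\le C\eta_0\int_{\eta_0}^{\pi/2}\frac{\cosh r_j\,d\eta}{(|\sinh r_j|+\eta)^2}.
$$

The sum over $j$ is at most $C\eta_0\int_{\eta_0}^{\pi/2}|{\rm Im}\,G|\,d\eta/\eta$, which is again $O_2(\log N)$. ∎

## Appendix B. From Taylor series to smooth solutions

Let $K$ be a solution of (5) satisfying (3). By Section 4, there is a solution $\tilde K=(x-y)^{-2}+\tilde S$ from Table 1, with $\tilde S$ analytic near the origin, such that $S$ and $\tilde S$ have the same Taylor series there. We show that $K=\tilde K$.

**Along the diagonal.** We first show that $\mathcal L$ is injective on symmetric homogeneous polynomials $\sum_jc_jx^jy^{n-j}$ of degree $n\ge7$. Put $k=n-3$ and $b_j=c_j/(j+1)$. By (24), for $p+q+r=k$ the coefficient of $x^py^qz^r$ in the image is

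$$
(p+1)(q+1)(r+1)(b_p+b_q+b_r).
$$

Suppose that all of these vanish. Comparing the triples $(p+1,0,r)$ and $(p,1,r)$ shows that $b_j$ is affine in $j$ for $0\le j\le k$. Thus $b_j=\epsilon(3j-k)$ for some $\epsilon$. The symmetry $c_3=c_k$ gives $\epsilon(k+6)(k-3)=0$, so $\epsilon=0$. By symmetry all $c_j$ vanish.

Now expand (25) at $(x,x,x)$. By injectivity, each Taylor coefficient of $S$ at $(x,x)$ of degree at least $7$ is a fixed polynomial in those of lower degree. The coefficients of degree at most $6$ therefore obey a closed polynomial system of ordinary differential equations in $x$.

This has two consequences. First, $\phi(x):=S(x,x)$ is real analytic on $I$. Second, $S-\tilde S$ vanishes to infinite order on the diagonal near the origin.

**Away from the diagonal.** Letting $z\to x$ in (5) gives

$$
K_{xxx}=-12KK_y-12\phi(x)K_x-6\phi'(x)K .\tag{30}
$$

The same equation holds with $x$ and $y$ exchanged. Together they express the first derivatives of the nine functions $\partial_x^i\partial_y^jK$, $0\le i,j\le2$, as polynomials in these functions with analytic coefficients. Integrating in $x$ and then in $y$ shows that $K$ is real analytic for $x\ne y$.

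Near the origin, $\tilde K$ obeys the same equations with the same $\phi$. Consider the vector $J$ with components

$$
J_{ij}=(x-y)^{i+j}\,\partial_x^i\partial_y^j(K-\tilde K),\qquad 0\le i,j\le2 .
$$

The derivatives of order $k$ of $K$ and $\tilde K$ are $O(|x-y|^{-2-k})$. Subtract the two copies of (30) and differentiate up to twice in $y$, eliminating $\partial_y^3(K-\tilde K)$ with the exchanged equation. This yields

$$
|\partial_xJ|\le\frac{C\,|J|}{|x-y|}.
$$

By Gronwall's inequality, $|J(x,y)|\le(|x-y|/\epsilon)^C\,|J(y\pm\epsilon,y)|$, where the sign is that of $x-y$. The right side tends to zero with $\epsilon$, since $J$ vanishes to infinite order on the diagonal. So $K=\tilde K$ near the origin.

The origin was an arbitrary point of $I$. Hence $S$ is real analytic near the whole diagonal, and therefore on all of $I^2$. The identity theorem gives $K=\tilde K$ on $I^2$. ∎

## References

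[1] N. R. Smith, P. Le Doussal, S. N. Majumdar and G. Schehr, *Full counting statistics for interacting trapped fermions*, SciPost Phys. **11**, 110 (2021), arXiv:2106.05014.

[2] R. Chhaibi, P.-L. Méliot, J. Najnudel and A. Nikeghbali, *Fisher–Hartwig asymptotics and critical moments for the circular beta ensemble*, arXiv:2611.02205.

[3] F. Calogero, Lett. Nuovo Cimento **13**, 507 (1975).

[4] B. Sutherland, Phys. Rev. Lett. **34**, 1083 (1975).

[5] V. I. Inozemtsev and D. V. Meshcheryakov, Phys. Lett. A **106**, 101 (1984).

[6] T. Koprucki and H.-J. Wagner, J. Stat. Phys. **100**, 779 (2000).

[7] V. M. Buchstaber and A. M. Perelomov, *On the functional equation related to the quantum three-body problem*, Amer. Math. Soc. Transl. Ser. 2 **175** (1996).

[8] D. Gómez-Ullate, A. González-López and M. A. Rodríguez, Phys. Lett. B **511**, 112 (2001).

[9] I. K. Kostov, Mod. Phys. Lett. A **4**, 217 (1989); B. Eynard and J. Zinn-Justin, Nucl. Phys. B **386**, 558 (1992).

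[10] C. P. Herzog, I. R. Klebanov, S. S. Pufu and T. Tesileanu, Phys. Rev. D **83**, 046001 (2011).

[11] M. Mariño and P. Putrov, *ABJM theory as a Fermi gas*, J. Stat. Mech. P03001 (2012).

[12] P. Bourgade, K. Mody and M. Pain, *Optimal local law and central limit theorem for β-ensembles*, arXiv:2103.06841.

[13] G. Lambert, M. Ledoux and C. Webb, *Quantitative normal approximation of linear statistics of β-ensembles*, Ann. Probab. **47**, 2619 (2019).

[14] G. Segal and G. Wilson, *Loop groups and equations of KdV type*, Publ. Math. IHÉS **61**, 5 (1985).

[15] C. Bachoc, A. Couvreur and G. Zémor, *Towards a function field version of Freiman's theorem*, Algebr. Comb. **1**, 501 (2018).
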